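# The Optimal Speed-Up of Momentum Algorithms Without Delay Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum algorithms that tolerate arbitrary delays beat gradient descent in simulations with random delays. We determine how large this advantage can be on ill-conditioned, diagonally dominant problems. Consider any algorithm in which identical processors apply a differentiable update law that treats their neighbors alike, with any amount of memory and local computation. If it is stable under every constant delay, then even when no delay occurs it is at most $c_\star=2.7995\ldots$ times as fast as gradient descent. As the condition number grows, the same limit holds under random asynchrony of any fixed intensity. The limit is sharp. For each $c<c_\star$, we construct a momentum algorithm that converges linearly under total asynchrony and achieves speed-up $c$ on all sufficiently ill-conditioned problems. Its memory per link does not depend on the network or the condition number.

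## I. Introduction

A totally asynchronous algorithm converges whatever the timing of its computations and messages [1], [2]. This guarantee protects against rare events, and most executions are far from the worst case. One therefore wants an algorithm that is safe on every schedule and fast on ordinary ones.

Gradient descent (GD) is safe when the Hessian is diagonally dominant. In search of speed, totally asynchronous versions of the heavy ball method [3], Nesterov's method [4], and the generalized momentum method [5] have been developed. Pond, Zhao, and Hale [5] let each processor compute, send, and receive with probability $p$ per timestep. They report about 36% fewer iterations than GD for every tested $p$ between $0.01$ and $1$. Their proven contraction factor, however, is no better than that of GD. Without the safety requirement, momentum gives an unbounded speed-up as the condition number grows. How much of it can a safe algorithm keep?

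We show that the answer is a universal constant. Let $t_\star=0.37096\ldots$ be the root in $(0,1)$ of
$$\arctan t+\frac{t}{1-t^2}=\frac{\pi}{4},\qquad\text{and set}\qquad c_\star=\frac{\pi(1-t_\star^4)}{8t_\star^2}=2.7995\ldots\tag{1}$$
For every $p$, the best safe speed-up tends to $c_\star$ as the condition number grows. This corresponds to 64.3% fewer iterations than GD.

The proof views an algorithm's convergence factor as a function of a complex eigenvalue. Long delays rotate eigenvalues, so safety constrains this function on a disk. Speed constrains it on a diameter of the disk, and correctness constrains it at a point just outside. Its logarithm is subharmonic, and we solve the resulting extremal problem in closed form. The solution also yields the matching algorithm.

### A. Summary of Main Contributions

- An upper bound of $c_\star$ on the speed-up of every smooth algorithm that is stable under constant delays (Theorem 1), with an extension to algorithms that send different messages to different neighbors (Theorem 2).
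- The exact threshold on the conditioning beyond which safety excludes the optimal synchronous rate (Corollary 1).
- A momentum algorithm that converges linearly under total asynchrony and attains any speed-up below $c_\star$ (Algorithm 1 and Theorems 3–4).

### B. Related Work

Besides [3]–[5], the closest work is that of Chow, Frommer, and Szyld [6]. They give a sufficient condition for asynchronous convergence of the second-order Richardson method, and observe that the optimal synchronous parameters violate it on ill-conditioned problems. These papers analyze particular update laws and prove no limit for other ones. Acceleration is possible when parameters are tuned to a fixed delay [7], whereas we require one tuning to survive all delays.

It is classical that a real spectral interval permits acceleration and a disk does not [8], [9]. In our problem the disk imposes only stability, and speed is measured on the interval, so neither fact gives the answer. Limits for synchronous methods with memory appear in [10], [11], and trade-offs between speed and noise sensitivity in [12]. Hernanz [13] finds a factor-four limit for a different problem, the synchronous heavy ball method on nonquadratic objectives.

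We borrow several tools. Replacing a delay by an independent complex variable is standard in delay-independent stability [14]. Potential theory has long been used to design polynomial iterations [8]. Our safety proof is the weighted maximum-norm argument of [1], [2], with the operation cycles used in [4], [5].

## II. Preliminaries and Problem Statements

This section fixes the objectives, schedules, and algorithms under study.

### A. Notation

Processors $1,\dots,n$ communicate over an undirected graph, and $\mathcal V_i$ is the set of neighbors of processor $i$. We write $\nabla_if=\partial f/\partial x_i$ and $a_+=\max\{a,0\}$. The imaginary unit is $\mathrm i$, and $|B|$ is the entrywise absolute value of a matrix $B$.

### B. Objectives and Schedules

**Assumption 1.** The objective $f:\mathbb R^n\to\mathbb R$ is $C^2$, and $\nabla_if$ depends only on the $x_j$ with $j\in\mathcal V_i\cup\{i\}$. For some $\mu\in(0,1)$, the Hessian satisfies
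$$\mu+\sum_{j\ne i}|H_{ij}(x)|\le H_{ii}(x)\le1\quad\text{for all }i\text{ and }x.$$

The upper bound is a normalization, so $1/\mu$ measures the conditioning. Let $x^\star$ be the minimizer and put $\rho=1-\mu$. The GD map $G(x)=x-\nabla f(x)$ is a $\rho$-contraction in the $\infty$-norm.

Processor $i$ has a state $s_i$, and an inbox $y_{ij}$ holding one message from each neighbor $j$. A computation updates $s_i$ from these data. We use three kinds of schedule.

1. *Total asynchrony* [2]. Each processor computes infinitely often. At each time an inbox may hold any message already produced by its sender, provided the production times tend to infinity. Initial contents count as produced at time $-1$. An operation cycle ends once every processor has computed during it and no message older than the cycle will be held again. We write $\mathrm{ops}(k)$ for the number of cycles completed by time $k$.
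2. *Constant delay $\mathsf C_T$.* Every processor computes at every step, with $y_{ij}(k)=s_j(k-T)$.
3. *Random asynchrony $\mathsf R_p$*, as in the simulations of [5]. Each step has a computing, a sending, and a receiving phase, in that order. Each processor takes part in each phase independently with probability $p\in(0,1]$. Receiving overwrites the inboxes with the messages most recently sent.

The schedule $\mathsf R_1$ is delay-free. Under $\mathsf R_p$, the mean time to compute, send, and receive a value is
$$\tau=3/p-2.$$
The vector $\mathbf s(k)$ collects all states and inboxes and, under $\mathsf R_p$, the messages most recently sent.

### C. Smooth Rules

Our impossibility results restrict an algorithm only on the following *test problems*. Fix an even $\Delta\ge2$. For a $\Delta$-regular graph, let $B$ be $\rho/\Delta$ times its adjacency matrix, and let
$$f(x)=\tfrac12x^T(I-B)x-b^Tx.$$
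These objectives satisfy Assumption 1.

**Definition 1.** A *smooth rule* is an update
$$s_i\leftarrow U\big(s_i,(y_{ij})_{j\in\mathcal V_i},b_i\big),\qquad s_i\in\mathbb R^d,$$
in which processor $i$ sends $s_i$ and outputs $x_i=e^Ts_i$ for a fixed vector $e$. The map $U$ is the same for all processors and all $\Delta$-regular graphs. It is symmetric in the inboxes, satisfies $U(0)=0$, and is differentiable at $0$.

The condition $U(0)=0$ places the origin at the equilibrium for $b=0$. Both $d$ and $U$ may depend on $\mu$, $p$, and $\Delta$. A computation may contain any number of gradient, proximal, or local Newton steps, and may adapt parameters by differentiable feedback. The algorithms of [3]–[6] are smooth rules when their constraints are inactive.

**Definition 2.** Start a rule from zero. It is *delay-stable* if, for every graph and every $T\ge0$, there is a $C$ such that $\|x(k)\|\le C\|b\|$ under $\mathsf C_T$. It has *rate* $\alpha\in(0,1)$ under $\mathsf R_p$ if, for every graph, there is a $C$ such that $\mathbb E\|x(k)-x^\star\|\le C\alpha^k\|b\|$. Each bound must hold for all $k$ and all $b$ in a neighborhood of $0$.

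Delay-stability is much weaker than the guarantee in [5, Theorem 3]. It asks only for bounded outputs, with in-order delivery and constants that may depend on the delay.

GD contracts by $\rho$ per message hop. Its best rate is $\rho$ under $\mathsf R_1$, and $\rho^{(1+o(1))/\tau}$ under $\mathsf R_p$ as $\mu\to0$. We therefore say that a rule with rate $\rho^{c/\tau}$ has *speed-up* $c$.

### D. Problem Statements

**Problem 1.** Bound the speed-up of all delay-stable smooth rules.

**Problem 2.** Approach this bound with an algorithm that converges under total asynchrony for every objective satisfying Assumption 1.

## III. A Limit on the Speed-Up

This section solves Problem 1. The constant in (1) enters through the following lemma.

**Lemma 1.** For each $c>c_\star$ there is an $R>1$ with this property. If $u$ is subharmonic on $\mathbb C$, with $u(w)\le(\operatorname{Re}w)_+$ for $|w|\le R$ and $u\le-c$ on $[-R,0]$, then $u(1)<0$.

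*Proof.* See Appendix B. ∎

**Theorem 1.**

1. For every $\mu\in(0,1)$, a delay-stable smooth rule with rate $\alpha$ under $\mathsf R_1$ has $\alpha\ge\rho^{c_\star}$.
2. For every $p\in(0,1]$ and $c>c_\star$ there is a $\mu_0>0$ such that, for $\mu<\mu_0$, no delay-stable smooth rule has speed-up $c$ under $\mathsf R_p$.

*Proof.* See Appendix C. ∎

Thus tolerance of delays has a cost even in executions that have none. Without that requirement, the heavy ball method has every rate above the Chebyshev rate $\alpha_C=\rho/(1+\sqrt{1-\rho^2})$, a speed-up of about $\sqrt{2/\mu}$.

**Corollary 1.** If a delay-stable smooth rule has every rate $\alpha\in(\alpha_C,1)$ under $\mathsf R_1$, then $\rho\le1/\sqrt2$.

*Proof.* See Appendix C. ∎

This threshold is exact. The optimal heavy ball momentum is $\alpha_C^2$. It satisfies the sufficient condition $\alpha_C^2<(1-\rho)/(1+\rho)$ for totally asynchronous convergence [6, Theorem 6] precisely when $\rho<1/\sqrt2$.

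Methods such as min-sum send a different message on each link. In a *smooth edge rule*, processor $i$ keeps a vector $s_{ij}\in\mathbb R^d$ for each neighbor $j$ and sends it to $j$. It outputs $e^T\bar s_i$, where a bar denotes the average over neighbors. The update commutes with permutations of the neighbors and otherwise satisfies Definition 1.

**Theorem 2.** Let $\Delta\ge4$. Suppose that on some $\Delta$-regular graph, with $b=0$, a smooth edge rule satisfies $\|\mathbf s(k)\|\le C\alpha_0^{\mathrm{ops}(k)}\|\mathbf s(0)\|$ for some $\alpha_0<1$, all small $\mathbf s(0)$, and all totally asynchronous schedules. If it has rate $\alpha$ under $\mathsf R_1$, then
$$\alpha\ge\big((1-2/\Delta)\rho\big)^{c_\star}.$$

*Proof.* See Appendix D. ∎

A guarantee that holds for all degrees therefore obeys the same limit $c_\star$.

## IV. A Totally Asynchronous Cascaded Momentum Algorithm

We now turn to Problem 2. The coefficients of the algorithm come from a converse to Lemma 1.

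**Lemma 2.** For each $c\in(0,c_\star)$ there are $\beta>0$, $M\ge1$, and a real polynomial $\phi(\lambda)=\sum_{j=0}^M\phi_j\lambda^j$ such that
$$\phi(1)=1,\qquad\sum_j|\phi_j|e^{-\beta j}<1,\qquad\max_{[0,e^{-\beta}]}|\phi|<e^{-c\beta M}.\tag{2}$$

*Proof.* See Appendix B. ∎

For example, $\phi(\lambda)=(8\lambda^3-3\lambda)/5$ with $e^{-\beta}=1/\sqrt2$ satisfies (2) for $c=1.88$.

Given $\phi$ and a large integer $N$, set
$$m=NM,\qquad\nu=N/\beta,\qquad\eta=\nu\mu,\qquad\theta=1/(p\tau).\tag{3}$$
Put $a_{Nj}=\phi_j$, and let the remaining coefficients among $a_0,\dots,a_m$ be zero.

Processor $i$ stores scalars $x_i^1,\dots,x_i^m$ and $v_i^0,\dots,v_i^m$. Its output is $x_i^0:=v_i^m$, and we put $v_i^{-1}=0$. It sends $(x_i^1,\dots,x_i^m)$ to its neighbors and to itself, and handles its own messages like any others. Let $y_i^l$ be its vector of received values of $x^l$.

> **Algorithm 1: Totally Asynchronous Cascaded Momentum**
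>
> Choose any initial state. Whenever processor $i$ computes, it performs the simultaneous updates
> $$x_i^l\leftarrow(1-\eta)\,G_i(y_i^l)+\eta\,x_i^{l-1},\qquad1\le l\le m,$$
> $$v_i^l\leftarrow(1-\theta\eta)\,v_i^l+\theta\eta\,(v_i^{l-1}+a_lx_i^l),\qquad0\le l\le m.$$

Each $x^l$ runs gradient descent while being pulled toward $x^{l-1}$. The registers $v^l$ accumulate the extrapolation $\sum_la_lx^l$ and feed it back. The factor $\theta$ makes information travel through the two chains at the same mean speed. The equilibrium $\mathbf s^\star$ has $x^l=x^\star$ and $v^l=(a_0+\dots+a_l)x^\star$.

On the test problems $G_i$ does not depend on $x_i$, so Algorithm 1 is a smooth rule.

## V. Convergence Analysis

We first establish convergence on all schedules, and then speed on random ones.

**Theorem 3.** Let Assumption 1 hold, let $\eta\in(0,1)$ and $\theta\in(0,1]$, and suppose that
$$\sum_l|a_l|\varrho^l<1,\qquad\text{where }\varrho=\frac{\eta}{1-(1-\eta)\rho}.\tag{4}$$
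Then there are a weighted $\infty$-norm and an $\alpha_0<1$ such that Algorithm 1 satisfies
$$\|\mathbf s(k)-\mathbf s^\star\|\le\alpha_0^{\mathrm{ops}(k)}\|\mathbf s(0)-\mathbf s^\star\|$$
for every initial state and every totally asynchronous schedule.

*Proof.* See Appendix E. ∎

Condition (4) does not involve $\theta$. An incorrect estimate of $p$ therefore cannot endanger convergence.

**Theorem 4.** Fix $p\in(0,1]$ and $c\in(0,c_\star)$. There are $N$ and $\mu_0>0$, depending only on $p$ and $c$, such that the following hold for all $\mu<\mu_0$, all graphs, and all $f$ satisfying Assumption 1.

1. The parameters (3) satisfy the hypotheses of Theorem 3.
2. Under $\mathsf R_p$ there is a $C$, which may depend on the problem, such that
$$\mathbb E\|\mathbf s(k)-\mathbf s^\star\|^2\le C\rho^{2ck/\tau}\|\mathbf s(0)-\mathbf s^\star\|^2$$
for all $\mathbf s(0)$ near $\mathbf s^\star$. For quadratic $f$ this holds for all $\mathbf s(0)$, with $C$ independent of the linear term of $f$.
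3. Under $\mathsf R_p$, from every initial state, $\limsup_k\|\mathbf s(k)-\mathbf s^\star\|^{1/k}\le\rho^{c/\tau}$ almost surely.

*Proof.* See Appendix F. ∎

## VI. Operation Complexity

Let $S_p(\mu)$ be the supremum of the speed-ups of delay-stable smooth rules under $\mathsf R_p$. Theorems 1, 3, and 4 together give the main conclusion.

**Corollary 2.** For every $p\in(0,1]$, $\ \lim_{\mu\to0}S_p(\mu)=c_\star$. The limit is unchanged if the rules must also converge linearly under total asynchrony.

Let the target error $\varepsilon$ tend to zero, and then let $\mu$ tend to zero. The optimal number of timesteps is then
$$(1+o(1))\,\frac{\tau}{c_\star\mu}\log\frac1\varepsilon,$$
and each processor computes and sends in a fraction $p$ of them. A computation of Algorithm 1 evaluates $m$ partial derivatives, so its gain is in the number of updates and messages rather than in arithmetic.

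## VII. Conclusion

Among smooth algorithms that tolerate all delays, the optimal speed-up over gradient descent on ill-conditioned problems is $c_\star=2.7995\ldots$, both without delays and under random asynchrony. Additional memory, more gradient evaluations, and differentiable online tuning cannot raise it.

The limit does not apply to algorithms that use round numbers to simulate synchrony [15], or that distinguish neighbors by labels. It concerns guarantees over a class of problems, and larger gains remain possible on individual instances. We have not determined how many registers a given speed-up requires. We also do not know whether Theorem 2 holds when safety is required only for in-order delivery.

## Appendix

### A. Technical Lemmas

We use three standard facts.

- **(F1)** The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [16, Theorem 6.4.2]. By companion matrices, the same holds for the largest root modulus of a monic polynomial with holomorphic coefficients.
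- **(F2)** Let $u$ be subharmonic and bounded above on a domain whose boundary contains an arc. If its boundary upper limits are at most $0$ except at finitely many points, possibly including $\infty$, then $u\le0$ [16, Theorem 3.6.9].
- **(F3)** Let $\pi_M$ be monic of degree $M$, with all zeros in a fixed compact set. If the normalized zero counting measures converge weakly to $\mathfrak m$, then for every compact $E$ [17, Theorem I.6.8],
$$\limsup_M\frac1M\log\max_E|\pi_M|\le\max_{\xi\in E}\int\log|\xi-\xi'|\,d\mathfrak m(\xi').$$

The map $w=2t^2/(1-t^4)$ sends the half-disk $\{|t|<1,\ \operatorname{Re}t>0\}$ conformally onto
$$\Omega=\mathbb C\setminus\big((-\infty,0]\cup\{\mathrm iy:y\in\mathbb R,\ |y|\ge1\}\big).$$
The diameter goes to $(-\infty,0]$, the point $e^{\mathrm i\varphi}$ goes to $\mathrm i/\sin2\varphi$, and the sector $|\arg t|<\pi/4$ goes onto the right half-plane. Define a harmonic function on $\Omega$ by
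$$V(w)=\operatorname{Re}\Theta(t)-\frac\pi4,\qquad\Theta(t)=\arctan t+\frac t{1-t^2}.$$

**Lemma 3.** The function $V$ extends continuously to $\mathbb C$, and:

- (a) $V=-\pi/4$ on $(-\infty,0]$, and $V=0$ on the two vertical rays;
- (b) $V(w)-(\operatorname{Re}w)_+$ is bounded;
- (c) $V$ is subharmonic on $\mathbb C$;
- (d) $V\le0$ on the closed left half-plane.

*Proof.* On the half-disk, both terms of $\Theta$ have nonnegative real part. The real part of $\arctan t$ is $0$ on the diameter and $\pi/4$ on the arc. The second term is imaginary on both. This gives continuity, (a), and $V\ge-\pi/4$.

Outside the sector $|\arg t|\le\pi/4$, the function $V$ is bounded. Inside it,
$$w-\frac t{1-t^2}=-\frac{t(1-t)}{(1+t)(1+t^2)}$$
is bounded. This proves (b).

For (c), the sub-mean inequality holds on $(-\infty,0]$ because $V$ is minimal there. The two sides of a point on the upper ray correspond to $e^{\mathrm i\varphi}$ and $e^{\mathrm i(\pi/2-\varphi)}$ with $0<\varphi<\pi/4$, and $|dw/dt|$ is the same at both. The inward normal derivative of $\operatorname{Re}\Theta$ at $e^{\mathrm i\varphi}$ is $\cos2\varphi/(2\cos\varphi\sin^2\varphi)$. Its values at the two points sum to
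$$\cot2\varphi\,(\csc\varphi-\sec\varphi)>0.$$
Hence the distributional Laplacian of $V$ is nonnegative across the open ray. The lower ray is symmetric, and the tips $\pm\mathrm i$ are removable by continuity.

For (d), use $\Theta'(t)=2(1+t^4)/((1-t^4)(1-t^2))$ to get
$$\frac d{dr}\operatorname{Re}\Theta(re^{\pm\mathrm i\pi/4})=\frac{\sqrt2\,(1-r^4)(1-r^2)}{(1+r^4)^2}\ge0,\qquad0\le r\le1.$$
Thus $V\le V(\pm\mathrm i)=0$ on $[-\mathrm i,\mathrm i]$, and so on the whole imaginary axis. Now apply (b), (c), and (F2). ∎

For $c>0$, put $V_c(w)=aV(w/a)$ with $a=4c/\pi$. Then $V_c=-c$ on $(-\infty,0]$. On the positive axis $V$ is strictly increasing, and by (1) it vanishes at $\pi/(4c_\star)$. Therefore
$$V_c(1)\text{ has the sign of }c_\star-c.\tag{5}$$

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Choose $C\ge0$ with $V_c\ge(\operatorname{Re}w)_+-C$. The function $\omega_R(w)=\frac4\pi\operatorname{Re}\arctan\sqrt{w/R}$ is harmonic and nonnegative on the disk $|w|<R$ slit along the negative axis. It equals $1$ on $|w|=R$, except at $-R$.

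On $a\Omega\cap\{|w|<R\}$, the function $u-V_c-C\omega_R$ is subharmonic and bounded above. Its boundary upper limits are nonpositive on the slit, the rays, and the circle, except possibly at $-R$. By (F2),
$$u(1)\le V_c(1)+\frac{4C}\pi\arctan R^{-1/2}.$$
By (5), this is negative for large $R$. ∎

*Lemma 2.* Choose $c_1\in(\max\{1,c\},c_\star)$ and $\vartheta\in(0,1)$ with $(1-\vartheta)c_1>c$. The subharmonic function $L(w)=\log|(e^w-1)/w|$ satisfies $L(1)>0$ and
$$L(w)\le(\operatorname{Re}w)_++\min\{0,\log(2/|w|)\}.$$
Set
$$W=\max\{(1-\vartheta)V_{c_1}+\vartheta L,\ (\operatorname{Re}w)_+-c_1\}.$$
By Lemma 3 and (5), this subharmonic function is:

- nonpositive on the closed left half-plane;
- at most $-(1-\vartheta)c_1$ on $(-\infty,0]$;
- positive and harmonic near $1$;
- equal to $(\operatorname{Re}w)_+-c_1$ outside some disk $|w|\le R$.

Take $\beta<\pi/R$ and $u(\xi)=\beta W(\beta^{-1}\operatorname{Log}\xi)$. Outside a compact subset of $\mathbb C\setminus(-\infty,0]$, this equals $(\log|\xi|)_+-\beta c_1$. Hence $u$ extends subharmonically to $\mathbb C$. By the Riesz representation,
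$$u(\xi)=\int\log|\xi-\xi'|\,d\mathfrak m(\xi')-\beta c_1,$$
where $\mathfrak m$ is a probability measure whose compact support omits $e^\beta$.

Choose $\pi_M$ as in (F3), with zeros in that support, and put $\phi(\lambda)=\pi_M(e^\beta\lambda)/\pi_M(e^\beta)$. Weak convergence gives $M^{-1}\log|\pi_M(e^\beta)|\to u(e^\beta)+\beta c_1$. By (F3),
$$\limsup_M\frac1M\log\max_{|\lambda|=e^{-\beta}}|\phi|\le-u(e^\beta)<0,\qquad\limsup_M\frac1M\log\max_{[0,e^{-\beta}]}|\phi|<-c\beta.$$
Cauchy's estimate gives $\sum_j|\phi_j|e^{-\beta j}\le(M+1)\max_{|\lambda|=e^{-\beta}}|\phi|$. Thus (2) holds for large $M$. Taking real parts of the coefficients preserves it. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Step 1: Linearization.* By symmetry, the linearized rule has the form
$$s_i\leftarrow Ps_i+Q\sum_jB_{ij}y_{ij}+gb_i.$$
For fixed $k$ only finitely many schedules are possible. Scaling $b$ to zero therefore transfers both bounds of Definition 2 to the linearized rule. Write
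$$\mathcal R(z,\lambda)=e^T(zI-P-\lambda Q)^{-1}g=\frac{q_0(z,\lambda)}{q(z,\lambda)}$$
with coprime polynomials $q_0$ and $q$. Their set $Z$ of common zeros is finite.

Since $q$ divides $\det(zI-P-\lambda Q)$, we may take it monic in $z$, say of degree $D$. Let $r(\lambda)$ be the largest root modulus of $q(\cdot,\lambda)$. It is continuous and at most $\|P\|+|\lambda|\|Q\|$. In particular, $q$ has total degree $D$.

Let $\Lambda$ be the set of eigenvalues of all test matrices $B$. Products of $\Delta/2$ cycles show that $\Lambda$ contains $\rho$ and is dense in $[-\rho,\rho]$.

Suppose that $Bb=\lambda b$. The $z$-transforms of $x(k)$ under $\mathsf C_T$ and of $\mathbb Ex(k)$ under $\mathsf R_p$ are, respectively,
$$\frac z{z-1}\mathcal R(z,\lambda z^{-T})\,b\qquad\text{and}\qquad\frac z{z-1}\mathcal R(\zeta,\lambda z^2/\zeta^2)\,b,\qquad\zeta=\frac{z-1+p}p.\tag{6}$$
For the second formula, the random choices at a step are independent of the current state. After taking expectations, random computing replaces $z$ by $\zeta$, while sending and receiving each contribute a factor $z/\zeta$.

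*Step 2: Consequences of the rate.* Suppose the rule has rate $\alpha>1-p$. The polynomial
$$q_p(z,\lambda)=\zeta^{2D}q(\zeta,\lambda z^2/\zeta^2)$$
has constant leading coefficient in $z$. Let $r_p(\lambda)$ be its largest root modulus.

For $\lambda\in\Lambda$, the rate bound and (6) show that $\mathcal R(\zeta,\lambda z^2/\zeta^2)$ has no pole in $|z|>\alpha$ and equals $1/(1-\lambda)$ at $z=1$. In that region, $(\zeta,\lambda z^2/\zeta^2)$ can lie in $Z$ for only finitely many $\lambda$. For all other $\lambda\in\Lambda$ we obtain $r_p(\lambda)\le\alpha$ and $(1-\lambda)q_0(1,\lambda)=q(1,\lambda)$. The latter is then a polynomial identity, so $q(1,1)=0$. Using continuity,
$$r_p\le\alpha\text{ on }[-\rho,\rho],\qquad r_p(1)\ge1.\tag{7}$$

*Step 3: Consequences of delay-stability.* We claim that
$$r(\lambda)\le\max\{1,|\lambda|/\rho\}\quad\text{for all }\lambda\in\mathbb C.\tag{8}$$
For $\lambda\in\Lambda$, delay-stability excludes poles of $\mathcal R(z,\lambda z^{-T})$ in $|z|>1$. Taking $T=0$ and arguing as in Step 2 gives $r(0)\le1$.

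Suppose that an irreducible factor $q_1$ of $q$ vanishes at a point $(z_1,\lambda_1)$ with $|z_1|>1$ and $|\lambda_1|<\rho$. Since $r(0)\le1$, this factor depends on $\lambda$. By irreducibility, $q_1(z,\cdot)$ is not identically zero for any $z$.

Following the largest root modulus of $q_1$ along $[0,\lambda_1]$ gives a zero $(z_0,\lambda_0)$ with $|z_0|=1$ and $|\lambda_0|<\rho$. We may assume $\lambda_0\ne0$. Indeed, after a small move of $z_0$ along the circle, Hurwitz's theorem gives a nearby root in $\lambda$. That root is nonzero because $q_1(\cdot,0)$ has finitely many zeros.

Choose integers $T_j\to\infty$ with $z_0^{T_j}\to1$. Then
$$q_1\big(z_0e^{\sigma/T_j},\ \rho z_0^{-T_j}e^{-\sigma}\big)\longrightarrow q_1(z_0,\rho e^{-\sigma})$$
locally uniformly in $\sigma$. The limit is not identically zero and vanishes at $\log(\rho/\lambda_0)$, which has positive real part. Hurwitz's theorem gives points $z_j$ with $q(z_j,\rho z_j^{-T_j})=0$, $|z_j|>1$, and $|z_j|\to1$. For large $j$, the pair $(z_j,\rho z_j^{-T_j})$ lies outside $Z$. Then $z_j$ is a pole of $\mathcal R(z,\rho z^{-T_j})$, a contradiction.

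Hence $r\le1$ for $|\lambda|\le\rho$. Applying (F1) and (F2) to $\log r(\lambda)-\log(|\lambda|/\rho)$ outside this disk proves (8).

*Step 4: Conclusion.* Let $z$ be a root of $q_p(\cdot,\lambda)$ with $|z|>1$. Then $|\zeta|\ge(|z|-1+p)/p>1$, so (8) gives $|\zeta|^3/|z|^2\le|\lambda|/\rho$. Therefore
$$\psi(\log|z|)\le\log(|\lambda|/\rho),\qquad\psi(t)=3\log\frac{e^t-1+p}p-2t.$$
Here $\psi(0)=0$, $\psi'(0)=\tau$, and $\psi'\ge1$ on $[0,\infty)$.

Suppose that $\alpha=\rho^{c/\tau}$ with $c>c_\star$. This exceeds $1-p$ if $p=1$ or if $\mu$ is small. Choose $c'\in(c_\star,c)$, let $R$ be given by Lemma 1 for $c'$, and put $\ell=\log(1/\rho)$. By (F1),
$$u(w)=\frac{c'\tau}{c\ell}\log\max\{\alpha,\ r_p(\rho e^{\ell w})\}$$
is subharmonic. By (7), $u=-c'$ on the negative axis and $u(1)\ge0$. Moreover,
$$u(w)\le\frac{c'\tau}{c\ell}\,\psi^{-1}\big(\ell(\operatorname{Re}w)_+\big).$$
If $p=1$, then $\psi(t)=t$, and the right side is at most $(\operatorname{Re}w)_+$ for every $\mu$. For general $p$, the same holds on $|w|\le R$ once $\mu$ is below a threshold depending only on $p$ and $c$. This contradicts Lemma 1 and proves both parts of Theorem 1. ∎

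*Corollary 1.* Let $\chi(\lambda)=\log|\xi+\sqrt{\xi^2-1}|\ge0$, with $\xi=\lambda/\rho$, be the Green function of the complement of $[-\rho,\rho]$. Then $\chi(1)=-\log\alpha_C$.

Off the interval, $\log r-\log\alpha_C-\chi$ is subharmonic and bounded above. By (7), it is nonpositive on the interval and nonnegative at $1$. By (F2) and the maximum principle, it vanishes identically. Now (8) gives
$$1\ge r(\mathrm i\rho)=(1+\sqrt2)\,\alpha_C,$$
which is equivalent to $\rho\le1/\sqrt2$. ∎

### D. Proof of Theorem 2

The hypotheses pass to the linearized rule
$$s_{ij}\leftarrow P_0s_{ij}+P_1\bar s_i+Q_0y_{ij}+Q_1\bar y_i+gb_i.$$
Let $Bb=\lambda b$ and $\xi=\lambda/\rho$. The delay-free solution has the form $s_{ij}=\sigma b_i+\sigma'b_j$, where
$$\binom\sigma{\sigma'}\leftarrow\mathbf M(\xi)\binom\sigma{\sigma'}+\binom g0,\qquad\mathbf M(\xi)=\begin{pmatrix}P_0+P_1+\xi Q_1&Q_0+Q_1+\xi P_1\\Q_0&P_0\end{pmatrix}.$$
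The output is $e^T(\sigma+\xi\sigma')b_i$. Since $\mathbf M$ is affine in $\lambda$, the derivation of (7) applies with $p=1$.

We show below that $\mathbf M(\xi)$ has no eigenvalue of modulus one when $|\xi|\le1-2/\Delta$. Since $r(0)<1$, continuity then gives $r<1$ on the disk of radius $\rho'=(1-2/\Delta)\rho$. Hence (8) and Step 4 hold with $\rho'$ in place of $\rho$, which proves the theorem.

*Prescribing inbox histories.* Start with a coordinate unit vector in one inbox and zeros elsewhere. Its sender computes once and produces $0$. The schedule can now switch that inbox between the two messages at will, while all other inboxes stay at zero.

By convexity, every finite history of all inboxes with entries in $[-1,1]$ is a linear combination of such histories. The absolute values of the coefficients sum to at most twice the total inbox dimension. Thus, up to a constant factor, the assumed bound also holds for runs that start from zero states and read such a prescribed history during their first cycle.

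Write one processor's recursion as $s\leftarrow\mathbf Ps+\mathbf Qy$. We have shown that bounded inputs give bounded states. A left eigenvector of $\mathbf P$ with eigenvalue of modulus at least one must therefore annihilate $\mathbf Q$. The corresponding component could never decay, contrary to the assumed convergence. Hence $\mathbf P$ has spectral radius less than one.

*Messages that reproduce themselves.* Suppose that $(\sigma,\sigma')\ne0$ is an eigenvector of $\mathbf M(\xi)$ with eigenvalue $z$, where $|z|=1$ and $|\xi|\le1-2/\Delta$. The bounded set
$$\mathcal M=\{\operatorname{Re}(\omega\sigma+\omega'\sigma'):|\omega|=|\omega'|=1\}$$
contains a nonzero vector.

Fix a link $i\to j$ and unimodular $\omega,\omega'$. Since $|\Delta\xi\omega-\omega'|\le\Delta-1$, there are unimodular numbers $(\omega_l)_{l\in\mathcal V_i}$ with $\omega_j=\omega'$ and mean $\xi\omega$. The inputs $y_{il}(t)=\operatorname{Re}[z^t(\omega_l\sigma+\omega\sigma')]$ lie in $\mathcal M$. By the eigenvector equation,
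$$s_{il}(t)=\operatorname{Re}[z^t(\omega\sigma+\omega_l\sigma')]$$
solves the local recursion with these inputs.

Feed these inputs for $t=-T,\dots,-1$ with $T$ large. Since $\mathbf P$ is stable, processor $i$ can thereby produce any element of $\mathcal M$ on any link, to any accuracy, from finitely many sufficiently accurate elements of $\mathcal M$. States stay uniformly bounded under such inputs, so $T$ depends only on the accuracy.

Now plan $K$ rounds backward. Round $K$ produces a message of at least half the norm of a fixed nonzero element of $\mathcal M$. Each earlier round produces the finite list of messages read in the next. Add targets so that every processor computes in every round. The first round reads a prescribed history with values in $\mathcal M$. Each later round reads only messages from the preceding one, so at least $K-1$ cycles are completed.

The final message therefore has norm at most $C'\alpha_0^{K-1}$, with $C'$ independent of $K$. This is impossible for large $K$. ∎

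### E. Proof of Theorem 3

Choose $\varrho_1>\varrho$ such that $\gamma=(1-\sum_l|a_l|\varrho_1^l)/(m+1)$ is positive. Give $x^l$ and its copies the weight $\varrho_1^l$. Give $v^l$ the weight
$$\omega_l=\sum_{j\le l}|a_j|\varrho_1^j+(l+1)\gamma.$$
These weights are consistent with $x^0=v^m$, since $\omega_m=1$.

Suppose all errors are at most $\varepsilon$ times their weights. A computation leaves errors in $x_i^l$ and $v_i^l$ of at most
$$\varepsilon\big((1-\eta)\rho+\eta/\varrho_1\big)\varrho_1^l\qquad\text{and}\qquad\varepsilon(\omega_l-\theta\eta\gamma).$$
Both are at most $\alpha_0\varepsilon$ times the corresponding weight, for a fixed $\alpha_0<1$.

Hence no value ever exceeds the initial weighted error. If all values held from the start of a cycle onward have weighted error at most $\varepsilon$, then all values held after its end have weighted error at most $\alpha_0\varepsilon$. Induction over cycles finishes the proof. ∎

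### F. Proof of Theorem 4

Throughout, $N$ is first chosen large and $\mu$ is then taken small. As $\mu\to0$, we have $\varrho^N\to(1+\beta/N)^{-N}$, which tends to $e^{-\beta}$ as $N\to\infty$. Part 1 therefore follows from (2).

Now let $f$ be quadratic and subtract $\mathbf s^\star$ from the state. Then $G$ becomes the symmetric matrix $B=I-H$, and $\||B|\|_2\le\rho$. Define $\delta$ by $e^{-\delta}=\rho^{c/\tau}$, so that $\delta\tau\le3\mu$ for small $\mu$.

A *signal* is a random sequence $g(k)$ that vanishes for $k<0$, where $g(k)$ is determined by the random choices at steps before $k$. Fix a horizon $k_1$ and put
$$\|g\|_\delta^2=\sum_{k\le k_1}e^{2\delta k}\,\mathbb E\|g(k)\|_2^2,\qquad\partial g(k)=g(k)-g(k-1).$$
Below, $C$ depends only on $p$, $c$, and $N$. The symbol $\Gamma$ denotes bounds that may depend on the problem and the initial state, but not on $k_1$.

*Step 1: One stage.* Let $\mathcal Kg$ be the response of a register $x^l$ to the input $x^{l-1}=g$, from zero initial data. Extend the random choices to negative times. Tracing values backward gives
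$$(\mathcal Kg)_i(k)=\sum_{J\ge0}\eta(1-\eta)^J\sum_{i=i_0,i_1,\dots,i_J}B_{i_0i_1}\cdots B_{i_{J-1}i_J}\,g_{i_J}(k-T).\tag{9}$$
The lag $T=T(k;i_0,\dots,i_J)$ consists of $J+1$ waits for a computation, $J$ for a reception, and $J$ for a transmission. The trace examines each random choice at most once, so these waits are independent and geometric. Thus, with $\zeta$ as in (6),
$$\mathbb Ez^{-T}=\zeta^{-J-1}(z/\zeta)^{2J},\qquad\mathbb ET\le(J+1)\tau.$$
The event $\{T\le t\}$ depends only on steps $k-t,\dots,k-1$. The response $\mathcal Ag$ of a register $v^l$ has the same form, with $\theta\eta$ in place of $\eta$, with $B=I$, and with only the computation waits.

For small $|\sigma|$ we have $\log\mathbb Ee^{\sigma(T-\mathbb ET)}=O(\sigma^2(J+1))$, with a constant depending only on $p$. Take $\sigma=4\delta$, and separately apply Chernoff's bound with $\sigma=\pm\sqrt\mu$. For some $C_p$ depending only on $p$, this gives
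$$\mathbb Ee^{4\delta T}\le e^{C_p\mu(J+1)},\qquad\sum_te^{\delta t}\sqrt{\Pr(T\le t)\Pr(T>t)}\le C_p\,\mu^{-1/2}e^{C_p\mu(J+1)}.\tag{10}$$

Fix one path and a scalar signal $g$. Let $Sg(k)=g(k-T)$ and $\bar Sg(k)=\sum_t\Pr(T=t)\,g(k-t)$. Independence gives $\|Sg\|_\delta^2\le\mathbb E[e^{2\delta T}]\,\|g\|_\delta^2$. Also,
$$(S-\bar S)g(k)=\sum_t\big(\mathbf 1\{T\le t\}-\Pr(T\le t)\big)\,\partial g(k-t),$$
and the two factors in each summand are independent. By Minkowski's inequality, $\|(S-\bar S)g\|_\delta$ is at most $\|\partial g\|_\delta$ times the sum in (10).

Take $N$ so large that $\theta\nu\ge2C_p$. Then $\sum_J\eta(1-\eta)^Je^{C_p\mu(J+1)}\le3$ for small $\mu$, and likewise with $\theta\eta$. Define $\bar{\mathcal K}$ and $\bar{\mathcal A}$ by replacing each $S$ with $\bar S$. Summing over paths and using $\||B|\|_2\le1$ yields
$$\|\mathcal Kg\|_\delta,\ \|\bar{\mathcal K}g\|_\delta\le3\|g\|_\delta,\qquad\|(\mathcal K-\bar{\mathcal K})g\|_\delta\le C\mu^{-1/2}\|\partial g\|_\delta.\tag{11}$$
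The same bounds hold for $\mathcal A$.

Initial data enter a stage only through paths with $T>k$. By (10), their contribution at time $k$ has root mean square at most
$$\Gamma\sum_J(1-\eta)^J\Pr(T>k)^{1/2}\le\Gamma e^{-2\delta k},$$
and similarly for $\mathcal A$. Its $\delta$-norm is therefore at most $\Gamma$.

*Step 2: The feedback loop.* Put $\mathcal L=\sum_la_l\mathcal A^{m+1-l}\mathcal K^l$, and define $\bar{\mathcal L}$ in the same way from the barred operators. Then $\|x^0-\mathcal Lx^0\|_\delta\le\Gamma$, and every register has $\delta$-norm at most $C\|x^0\|_\delta+\Gamma$. The update of $v^m=x^0$ has step $\theta\nu\mu$, so
$$\|\partial x^0\|_\delta\le C\mu\|x^0\|_\delta+\Gamma.$$
The barred operators are deterministic convolutions and commute with $\partial$. Replace the factors of $\mathcal L$ by barred ones in turn, starting from the right. By (11),
$$\|x^0\|_\delta\le\big(\|\bar{\mathcal L}\|+C\sqrt\mu\big)\|x^0\|_\delta+\Gamma.\tag{12}$$

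*Step 3: The averaged loop is a contraction.* Diagonalize $B$ and apply Parseval's identity. Then $\|\bar{\mathcal L}\|$ is at most the supremum of $|F|$ over $|z|=e^{-\delta}$ and $\lambda\in[-\rho,\rho]$, where
$$F=\sum_j\phi_j\hat A^{N(M-j)+1}\hat K^{Nj},\qquad\hat A=\frac{\theta\eta}{\zeta-1+\theta\eta},\qquad\hat K=\frac\eta{\zeta-(1-\eta)\lambda z^2/\zeta^2}.$$
Write $z=1+\mu\sigma/\tau$ and $\lambda=1-\mu h$, so that $h\ge1$. Then $\zeta=1+\theta\mu\sigma$ and $\hat A=\nu/(\nu+\sigma)$. The series in Step 1 gives $|\hat K|\le3$. Every term of $F$ contains $\hat A$, so $|F|\le1/2$ when $|\sigma|\ge C$.

For $|\sigma|\le C$, let $\mu\to0$. Then $\operatorname{Re}\sigma\to-c$. Since $3\theta-2/\tau=1$, we also have $\hat K\to\nu/(\nu+\sigma+h)$, uniformly in $\sigma$ and $h$. It therefore suffices to show that, for large $N$,
$$\sup_{\operatorname{Re}\sigma=-c,\ h\ge1}\ \left|\frac\nu{\nu+\sigma}\right|^{NM+1}\left|\phi\left(\Big(1+\frac h{\nu+\sigma}\Big)^{-N}\right)\right|<1.\tag{13}$$
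Recall that $\nu=N/\beta$. The argument of $\phi$ lies in the unit disk. We consider two cases.

- If $|\operatorname{Im}\sigma|\ge N^{2/3}$, the first factor tends to zero uniformly.
- Otherwise, the first factor is at most $e^{c\beta M}+o(1)$, and $h/(\nu+\sigma)=(1+o(1))\beta h/N$. The argument of $\phi$ then differs from $e^{-\beta h}$ by $o(1)$, uniformly in $h\ge1$. This is clear for bounded $h$. For $h\ge h_0$, its modulus is at most $(1+\beta h_0/(2N))^{-N}$, which is small when $h_0$ and $N$ are large.

Thus (13) follows from the last inequality in (2).

Consequently $\|\bar{\mathcal L}\|$ is bounded below one for small $\mu$, uniformly over all graphs and Hessians. For small $\mu$, (12) now gives $\|x^0\|_\delta\le\Gamma$. The same bound follows for all registers, and for the stored messages, which are lagged copies of registers. Letting $k_1\to\infty$,
$$\sum_ke^{2\delta k}\,\mathbb E\|\mathbf s(k)-\mathbf s^\star\|^2<\infty\quad\text{for every initial state.}\tag{14}$$

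*Step 4: General objectives.* Apply (14) to the quadratic with Hessian $H(x^\star)$, and use the norm of Theorem 3. For some $k_0$, its random $k_0$-step transition matrix $\Phi$ satisfies $\mathbb E\|\Phi\|^2\le\frac14e^{-2\delta k_0}$.

There are finitely many nonlinear $k_0$-step maps, and the possible values of $\Phi$ are their derivatives at $\mathbf s^\star$. Hence, on a small ball around $\mathbf s^\star$, the mean square error contracts by $e^{-2\delta k_0}$ over $k_0$ steps. For quadratics this holds everywhere, and the error dynamics do not involve the linear term of $f$. Balls are invariant by Theorem 3, so iterating proves part 2.

Almost surely, $\mathsf R_p$ is a totally asynchronous schedule. By Theorem 3, the state enters the small ball at a finite stopping time. Part 3 then follows from part 2, the strong Markov property, and the Borel–Cantelli lemma. ∎
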